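# Beyond the $N^{-2}$ rate: estimation and inference for approximate factor models with random loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an approximate factor model with $N$ variables, $T$ observations and summable error covariances, quasi-maximum likelihood has mean squared error of order $T^{-1}+N^{-2}$. Its limit theory requires $T/N^2\to0$. This paper shows that the $N^{-2}$ term can be avoided when the loadings are unrelated to the errors, for example when they are independent draws or are assigned to the variables in random order. A correction of the likelihood estimator then attains the rate $T^{-1}+N^{-3}$ for the loadings, the idiosyncratic variances and the factor covariance. It is asymptotically equivalent to least squares with observed factors whenever $T/N^3\to0$. No further condition is placed on the errors or the factors. The new rate is minimax optimal for the loadings and the variances, and a version of the estimator retains the old rate for arbitrary loadings. The method also adapts to weaker or stronger cross-sectional correlation.

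**Key Words:** Approximate factor models; Quasi-maximum likelihood; Random loadings; Bias reduction; Minimax rate

## 1 Introduction

Large panels in macroeconomics and finance are routinely summarized by a few factors, whose loadings are read as exposures to common shocks. This paper asks how accurately the loadings can be estimated when the idiosyncratic errors are correlated in an unknown way.

In the approximate factor model of Chamberlain and Rothschild (1983), the covariance of the data is a low-rank matrix plus an error covariance $\Omega=(\omega_{ij})$ that need not be diagonal. Bai and Li (2016), hereafter BL, fit the model with a Gaussian likelihood that treats $\Omega$ as diagonal. When the rows of $\Omega$ are absolutely summable, their Theorem 1 gives this quasi-maximum likelihood estimator (QMLE) a mean squared error of order $T^{-1}+N^{-2}$. Their limiting distributions require $T/N^2\to0$.

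The same restriction appears for principal components in Bai (2003), and Barigozzi (2024) shows that the two estimators of the loadings have the same rate. Bai and Ng (2023) and Fan, Yan and Zheng (2024) extend the principal components theory to weak factors. The restriction remains in recent work such as Barigozzi and D'Innocenzo (2026). Other methods use additional structure: sparsity of $\Omega$ beyond summability (Fan, Liao and Mincheva, 2013; Bai and Liao, 2016), white noise errors (Lam, Yao and Bathia, 2011), or independent non-normal factors (Bonhomme and Robin, 2009). We know of no improvement on $N^{-2}$ under BL's conditions on the errors and factors.

The present paper replaces $N^{-2}$ by $N^{-3}$ in all three parts of BL's theorem, and $T/N^2\to0$ by $T/N^3\to0$ in the limit theory. The new condition is that the variation of the loadings across variables is unrelated to the errors, as in the random loadings specification of Pesaran (2006). Some additional condition is necessary, because $N^{-2}$ cannot be improved for the least favorable fixed loadings. We also prove that $N^{-3}$ is optimal and that the QMLE does not attain it.

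The idea can be seen from the bias of the QMLE for variable $i$, which is driven by $N^{-1}\sum_{j\ne i}\omega_{ij}\lambda_j/\omega_{jj}$. Summability permits a few large covariances, and it also permits very many covariances of order $1/N$. Either kind can produce a bias of order $1/N$. We clip the residual covariances so that all are of the smaller order, and we weight them by centered loadings. The $N$ terms then partly cancel, which gains a factor $N^{-1/2}$.

The ingredients have precedents. Clipping is due to Huber (1964). Iteration with decreasing thresholds is used by Netrapalli et al. (2014) for the low-rank plus sparse problem of Chandrasekaran et al. (2011). Our updating formula is the factoring method of Guttman (1944). Weights unrelated to the errors are used by Fan and Liao (2022), and Barrios et al. (2012) show that random assignment of a regressor protects against unknown error correlation. Our contribution is the improved rate, the estimator that attains it, and the matching lower bound.

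We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. For $x\in\mathbb R^N$, let $|x|_2=(N^{-1}\sum_ix_i^2)^{1/2}$ and $|x|_\infty=\max_i|x_i|$. The positive constants $c$ and $K$ do not depend on $N$ or $T$, and "w.p.a.1" means with probability approaching one. All proofs are in the supplement.

## 2 Factor models

We observe

$$z_t=\alpha+\Lambda f_t+e_t,\qquad t=1,\dots,T, \tag{1}$$

where $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is $N\times r$ and $r$ is fixed and known. A dot denotes deviation from the time average. Put $M_{zz}=T^{-1}\sum_t\dot z_t\dot z_t'$, and define $M_{ff}$, $M_{ef}$ and $M_{ee}$ likewise. Let

$$\Omega=\frac1T\sum_tE(e_te_t'),\qquad \phi_i^2=\omega_{ii},\qquad \Phi=\mathrm{diag}(\phi_1^2,\dots,\phi_N^2).$$

As in BL, the parameters are $\Lambda$, $\Phi$ and $M_{ff}$.

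Two measures of the size of a symmetric $N\times N$ matrix $Y$ will be used:

$$s(Y)=\max_i\frac1N\sum_j|Y_{ij}|,\qquad Q_\eta(Y)=\min\Big\{u\ge0:\ \max_i\#\{j:|Y_{ij}|>u\}\le\eta N\Big\}.$$

Thus $Q_\eta$ is the largest absolute entry left after discarding a fraction $\eta$ of each row. It is 1-Lipschitz in $\|\cdot\|_{\max}$. Counting entries gives, for every $p>0$,

$$Q_\eta(Y_1+Y_2)\le Q_{\eta/2}(Y_1)+Q_{\eta/2}(Y_2),\qquad Q_\eta(Y)\le\Big(\frac{\max_i\sum_j|Y_{ij}|^p}{\eta N}\Big)^{1/p}. \tag{2}$$

### 2.1 Assumptions

Let $C$ be a large constant. Let $\Pi$ be a known, nonrandom $N\times N$ orthogonal projection with absolute row sums at most $C$. The leading case is the centering matrix $\Pi=I_N-\mathbf 1\mathbf 1'/N$.

**Assumption A [Factors]:** The factors are nonrandom or independent of the errors, and $E\|f_t\|^2\le C$. The eigenvalues of $M_{ff}$ lie in $[C^{-1},C]$ w.p.a.1.

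**Assumption B [Factor loadings]:** $\|\lambda_i\|\le C$ for all $i$, and $N^{-1}\Lambda'\Pi\Lambda\ge C^{-1}I_r$ w.p.a.1.

With $\Pi=I_N$ this is the usual strong factor condition. With centering, it requires the cross-sectional covariance of the loadings to be nonsingular.

**Assumption C [Errors]:** For all $i$, $j$ and $t$:

C.1 $E(e_{it})=0$ and $C^{-2}\le\phi_i^2\le C^2$.

C.2 $T^{-1}\sum_t\sum_s|E(e_{it}e_{is})|\le C$.

C.3 $E\big|T^{-1/2}\sum_t[e_{it}e_{jt}-E(e_{it}e_{jt})]\big|^4\le C$.

C.4 $s(\Omega)\to0$.

Assumptions A and C follow from the corresponding assumptions of BL. They allow heteroskedasticity and correlation of unknown form in both dimensions. In place of C.4, BL impose a condition that implies

$$\max_i\sum_j|\omega_{ij}|\le C. \tag{3}$$

**Assumption R [Random loadings]:** For every $a\in\mathbb R^N$,

$$E\big[\,\|\Lambda'\Pi a\|^4\mid (f_t,e_t)_{t\le T}\big]\le C\|a\|^4 .$$

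For bounded loadings drawn independently of the factors and errors, Assumption R holds with centering in each of the following cases.

1. The $\lambda_i$ have a common mean and are independent, or independent across clusters of bounded size. Here $\Lambda'\Pi a=\sum_i(\Pi a)_i(\lambda_i-E\lambda_i)$, and Hoeffding's inequality applies.
2. The rows of an arbitrary fixed matrix are assigned to the variables in uniformly random order. Permutation distributions are negatively associated (Joag-Dev and Proschan, 1983), so Hoeffding's bound applies to the positive and negative parts of $a$ separately.

Means that differ across observed groups are covered by letting $\Pi$ center within groups. Replacing a bounded number of rows by other bounded vectors affects only the constant.

### 2.2 Estimating equations and identification restrictions

Let $(G_0,\hat\Phi)$ be the QMLE with the factor covariance normalized to $I_r$. It minimizes

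$$\ln|GG'+\Phi|+\mathrm{tr}[M_{zz}(GG'+\Phi)^{-1}]$$

over $N\times r$ matrices $G$ and diagonal $\Phi$ with entries in $[C^{-2},C^2]$. Its first order condition for $G$ is $(M_{zz}-GG'-\Phi)\Phi^{-1}G=0$. We aim instead at

$$\psi_\tau(M_{zz}-GG')\,\Pi G=0,$$

where $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$ acts entrywise.

Fix $\eta\in(0,\eta_0]$, where $\eta_0$ depends only on $C$ and $r$ and is specified in Appendix B. Choose a floor $\underline\tau\ge0$, which is zero unless stated otherwise. Let $m=\lceil\log_2T\rceil$. For $k=0,\dots,2m-1$, compute

$$\tau_k=2^{-k}+2Q_\eta(M_{zz}-G_kG_k')+\underline\tau,$$

$$\Psi_k=\psi_{\tau_k}(M_{zz}-G_kG_k'),\qquad W_k=\Pi G_k(G_k'\Pi G_k)^{-1},$$

$$G_{k+1}=(G_k+\Psi_kW_k)(I_r+W_k'\Psi_kW_k)^{-1/2}. \tag{4}$$

If a step is undefined, keep the current iterate. The proofs show that every step is defined w.p.a.1. Let $\tilde G=G_{2m}$, with rows $\tilde g_i'$, and set

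$$\tilde\phi_i^2=\max\{M_{zz,ii}-\|\tilde g_i\|^2,\ C^{-2}/2\}.$$

Finally put $\tilde\Lambda=\tilde GH$ and $\tilde M_{ff}=(H'H)^{-1}$, choosing $H$ to satisfy one of BL's five restrictions. With $\Lambda_1$ the upper $r\times r$ block of $\Lambda$, these are:

- IC1: $\Lambda_1=I_r$.
- IC2: $N^{-1}\Lambda'\Phi^{-1}\Lambda=I_r$, and $M_{ff}$ is diagonal with decreasing entries.
- IC3: $M_{ff}=I_r$, and $N^{-1}\Lambda'\Phi^{-1}\Lambda$ is diagonal with decreasing entries.
- IC4: $\Lambda_1$ is unit lower triangular and $M_{ff}$ is diagonal.
- IC5: $\Lambda_1$ is lower triangular and $M_{ff}=I_r$.

Each restriction includes its regularity condition. Under IC1, IC4 and IC5, this is $\|\Lambda_1^{-1}\|=O_p(1)$ for the generating loadings. Under IC2 and IC3, the reciprocal gaps between the eigenvalues of $M_{ff}\Lambda'\Phi^{-1}\Lambda/N$ are $O_p(1)$.

In Section 3, the true loadings and factors are rotated to satisfy the chosen restriction, and column signs are aligned as in BL.

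## 3 Asymptotic properties of the estimators

### 3.1 Consistency and convergence rate

The rate depends on $\Omega$ through

$$\sigma_N=Q_{\eta/2}(\Omega),$$

which bounds all but a small fraction of the covariances in each row. The estimator does not use its value.

**Theorem 1 (Convergence rates)** *Let Assumptions A–C and R hold, and let $N,T\to\infty$ with $\sqrt N/T\to0$. Under any one of IC1–IC5, each of*

$$\frac1N\sum_{i=1}^N\|\tilde\lambda_i-\lambda_i\|^2,\qquad \frac1N\sum_{i=1}^N(\tilde\phi_i^2-\phi_i^2)^2,\qquad \|\tilde M_{ff}-M_{ff}\|^2 \tag{5}$$

*is $O_p(T^{-1}+\sigma_N^2/N)$. In particular, under BL's condition (3), each is*

$$O_p(T^{-1})+O_p(N^{-3}).$$

The condition $\sqrt N/T\to0$ loses nothing relative to BL. Their $N^{-2}$ term matters only when $T$ is at least of order $N^2$, and below that order the QMLE already has rate $T^{-1}$.

By (2), the same estimator has the following rates in other classes satisfying Assumption C.

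| Condition on every row of $\Omega$ | Order of (5) |
|---|---|
| $\sum_j\lvert\omega_{ij}\rvert^p\le C$, $0<p\le2$ | $T^{-1}+N^{-1-2/p}$ |
| $\sum_j\lvert\omega_{ij}\rvert\le \kappa_N=o(N)$ | $T^{-1}+\kappa_N^2N^{-3}$ |
| At most $\eta N/2$ nonzero entries | $T^{-1}$ |

The second line allows the largest eigenvalue of $\Omega$ to diverge. The third is a sampling counterpart of exact low-rank plus sparse recovery.

A positive floor protects the estimator against failure of Assumption R.

**Theorem 2 (Arbitrary loadings)** *Let Assumptions A–C, condition (3) and one of IC1–IC5 hold, with $T\ge N\to\infty$. Take $\underline\tau=K_*/N+N^{1/3}T^{-1/2}$, where the constant $K_*$ is large enough in terms of $C$ and $r$. Then each quantity in (5) is $O_p(T^{-1}+N^{-2})$. If Assumption R also holds, each is $O_p(T^{-1}+N^{-3})$.*

**Remark 1.** These theorems also concern fixed loadings. Fix $\Omega$ satisfying (3) and a loading matrix satisfying Assumption B with centering. Apply case 2 of Section 2.1 and Markov's inequality. For every $\varepsilon>0$ there is a $K$ such that, in large samples, the bound $K(T^{-1}+N^{-3})$ holds with probability at least $1-\varepsilon$ for all but a fraction $\varepsilon$ of the row orderings. This presumes that the chosen restriction is regular under random ordering.

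**Remark 2.** Some loadings must be excluded. Take standard normal factors, normal errors, and a matrix $D$ whose rows are bounded by a small constant. The pairs

$$(\Lambda,\ 3I_N)\quad\text{and}\quad\big(\Lambda+D/N,\ \ 3I_N+\Lambda\Lambda'-(\Lambda+D/N)(\Lambda+D/N)'\big)$$

of loadings and error covariances both satisfy (3) and give the same distribution of the data. Hence no estimator improves on $N^{-2}$ uniformly over fixed loadings.

### 3.2 Asymptotic representation and limiting distribution

Suppose that the factors were observed. Regress each variable on a constant and $f_t$, bound the residual variances below by $C^{-2}/2$, and impose the chosen restriction. Denote this infeasible estimator by $(\Lambda^o,\Phi^o,M^o_{ff})$, and let $\xi_t=(e_{1t},\dots,e_{rt})'$.

**Theorem 3 (Asymptotic representations)** *Under the conditions of Theorem 1, suppose that $T\sigma_N^2/N\to0$. Under (3), it suffices that $T/N^3\to0$. Then, for each fixed $j$ and under each of IC1–IC5,*

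$$\|\tilde\lambda_j-\lambda_j^o\|+|\tilde\phi_j^2-\phi_j^{o2}|+\|\tilde M_{ff}-M_{ff}^o\|=o_p(T^{-1/2}).$$

*In particular,*

$$\sqrt T(\tilde\phi_j^2-\phi_j^2)=\frac1{\sqrt T}\sum_t(e_{jt}^2-\phi_j^2)+o_p(1),$$

*and under IC1,*

$$\sqrt T(\tilde\lambda_j-\lambda_j)=M_{ff}^{-1}\frac1{\sqrt T}\sum_t\dot f_t(e_{jt}-\xi_t'\lambda_j)+o_p(1),$$

$$\sqrt T(\tilde M_{ff}-M_{ff})=\frac1{\sqrt T}\sum_t(\dot f_t\xi_t'+\xi_t\dot f_t')+o_p(1).$$

*The same conclusions hold for the estimator of Theorem 2 under Assumption R and $T/N^3\to0$.*

The three representations are those obtained in BL's Theorems 2–4 under $T/N^2\to0$. Every central limit theorem for these sums therefore carries over, and the correction does not increase the asymptotic variance.

## 4 Optimality of the rate

Let $\gamma(x)=\cos^2(\pi x/2)1\{|x|\le1\}$, which is a probability density. Consider models in which the entries of $\Lambda$ have density $\gamma(x-2)$, $f_t\sim N(0,I_r)$ and $e_t\sim N(0,\Omega)$, all independently, with $\alpha=0$.

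Let $\mathcal C(\sigma)$ be the set of nonrandom $\Omega$ with eigenvalues in $[1,5]$ and $|\omega_{ij}|\le\sigma$ for $i\ne j$. When $\sigma\to0$, these models satisfy Assumptions A–C and R with centering, and $\sigma_N\le\sigma$ for large $N$.

**Theorem 4 (Lower bound)** *There is a constant $c>0$ such that, for all large $N$, all $T$, all $0<\sigma\le cN^{-1/2}$ and every $N\times r$ estimator $\check\Lambda$,*

$$\sup_{\Omega\in\mathcal C(\sigma)}P\Big\{\min_{H\in\mathbb R^{r\times r}}\frac1N\|\check\Lambda H-\Lambda\|_F^2\ge c\Big(\frac1T+\frac{\sigma^2}N\Big)\Big\}\ge\frac18 .$$

*The same bound holds for $N^{-1}\sum_i(\check\phi_i^2-\phi_i^2)^2$ and every estimator of the variances.*

With $\sigma=1/N$, condition (3) holds. Thus $T^{-1}+N^{-3}$ is the minimax rate, even up to rotation, and $\sqrt T$-consistency is impossible when $T/N^3\to\infty$. With $\sigma=cN^{-1/p}$, the first line of the table is optimal for every $p\in(0,2]$.

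Random loadings alone do not improve the rate of the QMLE.

**Proposition 1** *In the normal model above, let $r=1$ and let $N$ be even. Let $\Omega$ consist of $2\times2$ diagonal blocks with unit variances and correlation $1/2$. If $N\to\infty$ and $T/N^2\to\infty$, then $\min_HN^{-1}\|G_0H-\Lambda\|^2\ge cN^{-2}$ w.p.a.1.*

## 5 Conclusion

With summable error covariances and loadings unrelated to the errors, the optimal rate in the approximate factor model is $T^{-1}+N^{-3}$. It is attained by $O(\log T)$ explicit updates of the QMLE, and the usual inference is then valid for $T=o(N^3)$. The analysis assumes a known number of strong factors. The bounds on the tuning constants come from the proof, and their choice in finite samples has not been studied here.

## References

Bai, J. (2003) Inferential theory for factor models of large dimensions, *Econometrica*, 71, 135–171.

Bai, J. and K. Li (2016) Maximum likelihood estimation and inference for approximate factor models of high dimension, *Review of Economics and Statistics*, 98, 298–309. Numbering refers to the 2012 version, MPRA Paper 42099.

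Bai, J. and Y. Liao (2016) Efficient estimation of approximate factor models via penalized maximum likelihood, *Journal of Econometrics*, 191, 1–18.

Bai, J. and S. Ng (2023) Approximate factor models with weaker loadings, *Journal of Econometrics*, 235, 1893–1916.

Barigozzi, M. (2024) Asymptotic equivalence of principal components and quasi maximum likelihood estimators in large approximate factor models, arXiv:2307.09864.

Barigozzi, M. and E. D'Innocenzo (2026) High-dimensional approximate factor models with score-driven dynamics: estimation and inference, arXiv:2611.20030.

Barrios, T., R. Diamond, G. Imbens and M. Kolesár (2012) Clustering, spatial correlations, and randomization inference, *Journal of the American Statistical Association*, 107, 578–591.

Bonhomme, S. and J.-M. Robin (2009) Consistent noisy independent component analysis, *Journal of Econometrics*, 149, 12–25.

Chamberlain, G. and M. Rothschild (1983) Arbitrage, factor structure, and mean-variance analysis on large asset markets, *Econometrica*, 51, 1281–1304.

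Chandrasekaran, V., S. Sanghavi, P. Parrilo and A. Willsky (2011) Rank-sparsity incoherence for matrix decomposition, *SIAM Journal on Optimization*, 21, 572–596.

Fan, J. and Y. Liao (2022) Learning latent factors from diversified projections and its applications to over-estimated and weak factors, *Journal of the American Statistical Association*, 117, 909–924.

Fan, J., Y. Liao and M. Mincheva (2013) Large covariance estimation by thresholding principal orthogonal complements, *Journal of the Royal Statistical Society B*, 75, 603–680.

Fan, J., Y. Yan and Y. Zheng (2024) When can weak latent factors be statistically inferred? arXiv:2407.03616.

Guttman, L. (1944) General theory and methods for matric factoring, *Psychometrika*, 9, 1–16.

Huber, P. (1964) Robust estimation of a location parameter, *Annals of Mathematical Statistics*, 35, 73–101.

Joag-Dev, K. and F. Proschan (1983) Negative association of random variables with applications, *Annals of Statistics*, 11, 286–295.

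Lam, C., Q. Yao and N. Bathia (2011) Estimation of latent factors for high-dimensional time series, *Biometrika*, 98, 901–918.

Lawley, D. and A. Maxwell (1971) *Factor Analysis as a Statistical Method*, American Elsevier.

Netrapalli, P., U. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain (2014) Non-convex robust PCA, *Advances in Neural Information Processing Systems*, 27.

Pesaran, M. H. (2006) Estimation and inference in large heterogeneous panels with a multifactor error structure, *Econometrica*, 74, 967–1012.

Vershynin, R. (2018) *High-Dimensional Probability*, Cambridge University Press.

# Supplement: Proofs

## Appendix A: Consistency of the starting value

This appendix uses Assumptions A–C and $\sqrt N/T\to0$. Define

$$U=M_{ef}M_{ff}^{-1/2},\qquad L=\Lambda M_{ff}^{1/2}+U,\qquad S=M_{ee}-UU'.$$

Write $u_i'$ and $l_i'$ for the rows of $U$ and $L$. Expanding (1) gives the exact identity

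$$M_{zz}=LL'+S. \tag{A.1}$$

In the regression on observed factors, $LM_{ff}^{-1/2}$ is the coefficient matrix and $S$ is the residual covariance. Thus $S$ is positive semidefinite. It is a function of the factors and errors alone.

Put $\nu_{ij}=T^{-1}\sum_te_{it}e_{jt}-\omega_{ij}$ and $\bar e_i=T^{-1}\sum_te_{it}$.

**Lemma A.1** *Let $x_i=|\bar e_i|+\|u_i\|+|\nu_{ii}|+N^{-1}\sum_j|S_{ij}-\omega_{ij}|$.*

*(a) $|x|_2$ and each fixed $x_i$ are $O_p(T^{-1/2})$.*

*(b) $s(S-\Omega)=O_p(N^{1/4}T^{-1/2})$.*

*(c) For a constant $C_1\ge1$ depending only on $C$, w.p.a.1,*

$$\max_i\|l_i\|\le C_1,\qquad \|S\|_{\max}\le C_1,\qquad L'\Pi L\ge (N/C_1)I_r. \tag{A.2}$$

**Proof of Lemma A.1:** By Assumptions A and C.2, both $E\bar e_i^2$ and $E\|T^{-1}\sum_tf_te_{it}\|^2$ are at most $K/T$. The time average of $f_t$ is $O_p(1)$. Hence $|\bar e_i|+\|u_i\|$ is $O_p(T^{-1/2})$, for fixed $i$ and in the norm $|\cdot|_2$.

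By C.3 and Minkowski's inequality, $|\nu_{ii}|+N^{-1}\sum_j|\nu_{ij}|$ has fourth moment at most $KT^{-2}$. Its maximum over $i$ is therefore $O_p(N^{1/4}T^{-1/2})=o_p(1)$. Next,

$$S_{ij}-\omega_{ij}=\nu_{ij}-\bar e_i\bar e_j-u_i'u_j. \tag{A.3}$$

Taking $j=i$ gives $S_{ii}+\bar e_i^2+\|u_i\|^2\le C^2+1$ for all $i$, w.p.a.1. This yields the first two bounds in (A.2). On the same event,

$$\frac1N\sum_j|S_{ij}-\omega_{ij}|\le\frac1N\sum_j|\nu_{ij}|+\frac KN\sum_j(|\bar e_j|+\|u_j\|),$$

which proves (a) and (b). The last bound in (A.2) follows from Assumptions A and B and $\|U\|_F^2/N=o_p(1)$. □

Write $\sigma_S=Q_\eta(S)$. By (2), C.4 and Lemma A.1(b),

$$s(S)=o_p(1),\qquad \sigma_S\le\sigma_N+O_p(N^{1/4}T^{-1/2})=o_p(1). \tag{A.4}$$

We say that an $N\times r$ matrix $G$ *has row errors* $d\in\mathbb R^N$ if $G=LO+D$ for an orthogonal matrix $O$, where $d_i$ is the norm of row $i$ of $D$.

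**Lemma A.2** *$G_0$ has row errors $d^0$ with $|d^0|_\infty=o_p(1)$.*

**Proof of Lemma A.2:** Work on the event (A.2). Let the diagonal matrix $\Theta$ contain the $r$ largest eigenvalues of $\hat\Phi^{-1/2}M_{zz}\hat\Phi^{-1/2}$. Since $M_{zz}\ge LL'$, they are at least $cN$.

When these eigenvalues exceed one, the likelihood at fixed $\hat\Phi$ is maximized, up to an orthogonal factor, by $G_0=\hat\Phi^{1/2}P(\Theta-I_r)^{1/2}$, where $P$ contains corresponding orthonormal eigenvectors (Lawley and Maxwell, 1971, Chapter 4). Put

$$V=\hat\Phi^{-1}G_0(G_0'\hat\Phi^{-1}G_0)^{-1}=\hat\Phi^{-1/2}P(\Theta-I_r)^{-1/2}.$$

Then $\|V\|\le KN^{-1/2}$, $V'G_0=I_r$ and $(M_{zz}-\hat\Phi)V=G_0$. With $A=L'V$ and $Y=S-\hat\Phi$, identity (A.1) gives

$$G_0=LA+YV,\qquad A'A=I_r-V'YV. \tag{A.5}$$

Every square matrix $A$ has an orthogonal polar factor $O$ satisfying

$$\|A-O\|\le\|A'A-I_r\|, \tag{A.6}$$

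because $|a-1|\le|a^2-1|$ for each singular value $a$. Since $\|Y\|\le Ns(Y)$, we obtain $\|A-O\|\le Ks(Y)$. The entries of $Y$ are bounded, so each row of $YV$ has norm at most $Ks(Y)^{1/2}$. Finally, $s(Y)\le s(S)+C^2/N=o_p(1)$. □

## Appendix B: Proof of the convergence rates

Let $h_i(\tau)$ be the norm of row $i$ of $N^{-1}\psi_\tau(S)\Pi L$. This matrix is the estimating function evaluated at $L$. The first two lemmas are deterministic and bound the estimation error in terms of $h$. Their constants depend only on $C$ and $r$.

**Lemma B.1 (One step)** *There are constants $c_0\in(0,1)$ and $K_0\ge1$ with the following property. Suppose that (A.2) holds, $s(S)\le\eta\le1$, and $G$ has row errors $d$. Suppose also that*

$$|d|_\infty\le c_0,\qquad |h(\tau)|_\infty\le c_0,\qquad \tau\ge\sigma_S+\|GG'-LL'\|_{\max}.$$

*Then the update (4) of $G$ with threshold $\tau$ is defined. It has row errors $d^+$ satisfying*

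$$|d^+|_q\le K_0|h(\tau)|_q+K_0\eta|d|_q\qquad(q=2,\infty), \tag{B.1}$$

$$d_i^+\le K_0\big\{h_i(\tau)+|h(\tau)|_2+\eta d_i+|d|_2\big\}\qquad(i\le N). \tag{B.2}$$

**Proof of Lemma B.1:** Write $G=LO+D$. For small $c_0$, (A.2) implies $G'\Pi G\ge N(2C_1)^{-1}I_r$. Hence every row of $W=\Pi G(G'\Pi G)^{-1}$ has norm at most $K/N$. Since $G'W=I_r$,

$$A:=L'W=O(I_r-D'W),\qquad \|D'W\|\le Kc_0. \tag{B.3}$$

Let $\Delta=GG'-LL'$, so that $|\Delta_{ij}|\le(C_1+1)(d_i+d_j)$. By (A.1), the clipped residual is $\Psi=\psi_\tau(S-\Delta)$. Therefore

$$GG'+\Psi=LL'+Y,\qquad Y=\psi_\tau(S)+Z,\qquad Z=\Delta+\psi_\tau(S-\Delta)-\psi_\tau(S).$$

The function $\psi_\tau$ is nondecreasing and 1-Lipschitz, so $|Z_{ij}|\le|\Delta_{ij}|$. If $|S_{ij}|\le\sigma_S$, then neither $S_{ij}$ nor $S_{ij}-\Delta_{ij}$ is clipped, and $Z_{ij}=0$. Thus

$$|Z_{ij}|\le K(d_i+d_j)B_{ij},\qquad B_{ij}=1\{|S_{ij}|>\sigma_S\}.$$

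Let $y_i$ be the norm of row $i$ of

$$YW=\psi_\tau(S)\Pi LO(G'\Pi G)^{-1}+\psi_\tau(S)\Pi D(G'\Pi G)^{-1}+ZW.$$

Denoting entrywise absolute values by $\mathrm{abs}$, we obtain

$$y_i\le K\Big\{h_i(\tau)+\frac1N[\mathrm{abs}(S)\,\mathrm{abs}(\Pi)\,d]_i+\eta d_i+\frac1N[Bd]_i\Big\}.$$

The matrices $\mathrm{abs}(S)/N$, $\mathrm{abs}(\Pi)$ and $B/N$ are symmetric, with row sums at most $\eta$, $C$ and $\eta$ respectively. These numbers bound their operator norms for both $q=2$ and $q=\infty$. Also, the entries of $S$ and $B$ are bounded. It follows that

$$|y|_q\le K\{|h(\tau)|_q+\eta|d|_q\},\qquad y_i\le K\{h_i(\tau)+\eta d_i+|d|_2\}. \tag{B.4}$$

The row bound on $W$ gives $\|W'YW\|\le K|y|_2\le Kc_0$. By (B.3), for small $c_0$,

$$I_r+W'\Psi W=A'A+W'YW\ge\tfrac12I_r.$$

Let $J$ be the inverse square root of this matrix. The update equals

$$(GG'+\Psi)WJ=LAJ+YWJ.$$

Since $(AJ)'(AJ)=I_r-JW'YWJ$, (A.6) provides an orthogonal $O^+$ with $\|AJ-O^+\|\le K|y|_2$. Relative to $O^+$, the row errors satisfy $d_i^+\le K(y_i+|y|_2)$. Now (B.4) gives both claims. □

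Define

$$\eta_0=\frac1{4K_0},\qquad c_1=\min\Big\{\frac{c_0}2,\frac1{16(C_1+1)}\Big\},\qquad c_2=\frac{c_1}{8K_0}.$$

**Lemma B.2 (Iteration)** *Suppose that (A.2) holds, $s(S)\le\eta\le\eta_0$, $2\sigma_S+\underline\tau\le1$ and $|d^0|_\infty\le c_1$. Suppose also that*

$$|h(\tau)|_\infty\le c_2\tau\qquad\text{for all }\tau>\underline\tau. \tag{B.5}$$

*Put $\tau^*=2(T^{-1}+2\sigma_S+\underline\tau)$ and $b_i=\sup_{0<\tau\le\tau^*}h_i(\tau)$. Then every step is defined, and $\tilde G$ has row errors $\tilde d$ with*

$$\tilde d_i\le K(b_i+|b|_2+T^{-1})\qquad\text{for all }i.$$

**Proof of Lemma B.2:** Let $t_k=2^{-k}+2\sigma_S+\underline\tau$. Then $t_k\le2$ and $t_{k+1}\ge t_k/2$. We show by induction that $G_k$ has row errors $d^k$ with $|d^k|_\infty\le c_1t_k$. This holds for $k=0$ because $t_0\ge1$.

Suppose that it holds for $k$. Then $\|G_kG_k'-LL'\|_{\max}\le t_k/8$. The Lipschitz property of $Q_\eta$ gives $|\tau_k-t_k|\le t_k/4$. Since $\sigma_S\le t_k/2$,

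$$\sigma_S+\|G_kG_k'-LL'\|_{\max}\le\tau_k\le2t_k.$$

By (B.5), $|h(\tau_k)|_\infty\le c_1t_k/(4K_0)\le c_0$. Lemma B.1 therefore applies, and (B.1) gives

$$|d^{k+1}|_\infty\le\tfrac14c_1t_k+\tfrac14c_1t_k\le c_1t_{k+1}.$$

This completes the induction.

For $k\ge m$ we have $\tau_k\le\tau^*$, and so $h_i(\tau_k)\le b_i$. Starting from $|d^m|_\infty\le1$, repeated use of (B.1) gives $|d^k|_2\le2K_0|b|_2+4^{m-k}$. Substituting in (B.2),

$$d_i^{k+1}\le\tfrac14d_i^k+K(b_i+|b|_2+4^{m-k}).$$

Hence $d_i^{2m}\le K\{b_i+|b|_2+(m+1)4^{-m}\}$. The result follows because $(m+1)4^{-m}\le2^{-m}\le T^{-1}$. □

Assumption R enters only through the next lemma. The bound is uniform in $\tau$ because the thresholds depend on the data.

**Lemma B.3 (Cancellation)** *Under Assumptions A–C and R, there are random variables $\zeta_i\ge0$ with $E\zeta_i^4\le KN^{-2}$ such that, w.p.a.1,*

$$h_i(\tau)\le K\tau\Big(\zeta_i+\frac1N\sum_j\|u_j\|\Big)\qquad\text{for all }i\text{ and all }\tau>0.$$

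**Proof of Lemma B.3:** Let $v_j'$ be row $j$ of $\Pi\Lambda$. For fixed $i$, arrange the terms $\mathrm{sgn}(S_{ij})v_j$ in decreasing order of $|S_{ij}|$, breaking ties by index. Define $N\zeta_i$ as the largest norm of an initial partial sum.

A block of $n$ consecutive terms sums to $\Lambda'\Pi a$, where $a\in\{-1,0,1\}^N$ and $\|a\|^2\le n$. The vector $a$ is determined by $S$, hence by the factors and errors. By Assumption R, the block sum has fourth moment at most $Cn^2$.

Each initial sum is a sum of aligned dyadic blocks, with at most one block of each length $2^\ell\le N$. There are at most $N2^{-\ell}$ such blocks of length $2^\ell$. Therefore

$$\{E(N\zeta_i)^4\}^{1/4}\le\sum_{2^\ell\le N}(N2^{-\ell}\cdot C2^{2\ell})^{1/4}\le K\sqrt N.$$

For every $\tau>0$,

$$\Big\|\sum_j\psi_\tau(S_{ij})v_j\Big\|=\Big\|\int_0^\tau\sum_{j:|S_{ij}|>w}\mathrm{sgn}(S_{ij})v_j\,dw\Big\|\le\tau N\zeta_i.$$

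Each row of $\psi_\tau(S)\Pi U$ has norm at most $C\tau\sum_j\|u_j\|$. The lemma follows from $L=\Lambda M_{ff}^{1/2}+U$ and Assumption A. □

**Proposition B.1** *Under Assumptions A–C and R, with $\sqrt N/T\to0$ and $\underline\tau\to0$, both $|\tilde d|_2$ and each fixed $\tilde d_j$ are*

$$O_p\big((\sigma_N+\underline\tau)N^{-1/2}\big)+o_p(T^{-1/2}).$$

**Proof of Proposition B.1:** Lemma B.3 gives $|\zeta|_\infty=O_p(N^{-1/4})$, and Lemma A.1 gives $N^{-1}\sum_j\|u_j\|=O_p(T^{-1/2})$. Thus (B.5) holds w.p.a.1. The other conditions of Lemma B.2 hold w.p.a.1 by Lemmas A.1 and A.2 and (A.4).

Both $|\zeta|_2$ and $\zeta_j$ are $O_p(N^{-1/2})$. Hence $|b|_2$ and $b_j$ are $\tau^*O_p(N^{-1/2}+T^{-1/2})$. By (A.4),

$$\tau^*=O_p(\sigma_N+\underline\tau+N^{1/4}T^{-1/2})=o_p(1).$$

Substitution in Lemma B.2 proves the claim. □

It remains to impose the identification restrictions. Let $\tilde O$ be the orthogonal matrix associated with $\tilde d$. The estimator, the infeasible estimator and the true parameter are the normalized versions of

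$$(\tilde G\tilde O',\tilde\Phi),\qquad (L,\Phi^o),\qquad (\Lambda M_{ff}^{1/2},\Phi). \tag{B.6}$$

The factor $\tilde O'$ has no effect after normalization, apart from column signs.

**Lemma B.4** *For each of the first two pairs in (B.6), suppose that the first $r$ rows are consistent for those of the third pair, and that the rows and variances are consistent in mean square over $i$. Suppose also that all rows are bounded w.p.a.1.*

*For any two of the three pairs, let $\epsilon_i$ be the distance between their $i$th rows plus the distance between their $i$th variances. Put $\epsilon_*=|\epsilon|_2+\sum_{i\le r}\epsilon_i$. After normalization, their $i$th loadings differ by $O_p(1)(\epsilon_i+\epsilon_*)$, uniformly in $i$, and their factor covariances differ by $O_p(1)\epsilon_*$.*

**Proof of Lemma B.4:** The normalizing matrix $H$ for a pair $(G,\Phi)$ depends only on an $r\times r$ matrix $\Gamma$. Under IC1, IC4 and IC5, $\Gamma$ is the upper block of $G$, and $H$ is obtained by inversion or triangular factorization. Under IC2 and IC3, $\Gamma=G'\Phi^{-1}G/N$, and $H$ is obtained from its spectral decomposition.

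The rows are bounded and the variances are bounded below. Hence the two values of $\Gamma$ differ by at most $K\epsilon_*$, and both are consistent for the true value.

With signs aligned, $H$ and $H^{-1}$ are smooth functions of $\Gamma$ near a nonsingular block, or near a positive definite matrix with distinct eigenvalues. By the regularity condition, the true $\Gamma$ lies in a compact set of such matrices with probability arbitrarily close to one. The two values of $H$, and those of $H^{-1}$, therefore differ by $O_p(1)\epsilon_*$. The claims follow from the formulas $GH$ and $(H'H)^{-1}$. □

**Proof of Theorem 1:** By (A.1), $S_{ii}=M_{zz,ii}-\|l_i\|^2$. The proof of Lemma B.2 gives $|\tilde d|_\infty\le1$ w.p.a.1. For the first two pairs in (B.6), it follows that $\epsilon_i\le K\tilde d_i$. For the last two pairs, (A.3) gives $\epsilon_i\le Kx_i$ w.p.a.1.

Proposition B.1, Lemma A.1(a) and Lemma B.4 now give the rate $T^{-1}+\sigma_N^2/N$. Under (3), inequality (2) gives $\sigma_N\le2C/(\eta N)$. □

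**Proof of Theorem 2:** Here $\underline\tau\to0$ and $\sqrt N/T\to0$. On the event (A.2), for every $\tau$,

$$h_i(\tau)\le\frac{CC_1}N\sum_j|S_{ij}|\le CC_1\Big(\frac CN+\frac1N\sum_j|S_{ij}-\omega_{ij}|\Big).$$

If $K_*\ge C^2C_1/c_2$, Lemma A.1(b) shows that (B.5) holds w.p.a.1. The other conditions of Lemma B.2 hold as before. The display also gives $b_i\le K(N^{-1}+x_i)$. Thus $|\tilde d|_2$ and each fixed $\tilde d_j$ are $O_p(N^{-1}+T^{-1/2})$.

Under Assumption R, Proposition B.1 improves this order to $O_p(N^{-3/2})+o_p(T^{-1/2})$. In both cases, the proof concludes as for Theorem 1. □

## Appendix C: Proof for the asymptotic representations

**Proof of Theorem 3:** For either estimator, Proposition B.1 shows that $|\tilde d|_2$ and each fixed $\tilde d_j$ are $o_p(T^{-1/2})$. Lemma B.4, applied to the first two pairs in (B.6), gives the equivalence with the infeasible estimator.

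By (A.3), $S_{jj}-\phi_j^2=\nu_{jj}+O_p(T^{-1})$. The lower bound on this variance estimate is inactive w.p.a.1, which proves its representation.

Under IC1, express the true model in coordinates with $\Lambda_1=I_r$. Put $\Xi=M_{ef}M_{ff}^{-1}$, with upper block $\Xi_1$. Each fixed row of $\Xi$ is $O_p(T^{-1/2})$, and

$$\Lambda^o=(\Lambda+\Xi)(I_r+\Xi_1)^{-1},\qquad M^o_{ff}=(I_r+\Xi_1)M_{ff}(I_r+\Xi_1)'.$$

Since $\Xi_1=T^{-1}\sum_t\xi_t\dot f_t'M_{ff}^{-1}$, first order expansion gives the stated formulas, with remainders $O_p(T^{-1})$ before scaling. □

## Appendix D: Proofs for Section 4

**Proof of Theorem 4:**

*Step 1: the prior.* Draw the entries of $\Omega$ on and above the diagonal independently of each other and of $\Lambda$. Give the diagonal entries density $\gamma(x-3)$ and the others density $\sigma^{-1}\gamma(x/\sigma)$.

A symmetric matrix with independent centered entries bounded by $\sigma$ has norm at most $K\sigma\sqrt N$ with probability at least $1-4e^{-N}$ (Vershynin, 2018, Corollary 4.4.8). For small $c$, therefore, $\Omega\in\mathcal C(\sigma)$ w.p.a.1.

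Write $\theta=(\Lambda,\Omega)$ and $\Sigma=\Lambda\Lambda'+\Omega$. The observations are independent $N(0,\Sigma)$; set them to zero if $\Sigma$ is not positive semidefinite. We also reveal the first $\lfloor N/2\rfloor$ rows of $\Lambda$. Let $P_\theta$ be the law of all this information.

*Step 2: a testing bound.* Let $\mathrm{TV}$ denote total variation distance. Suppose that a map $\theta\mapsto\theta^+$ changes a scalar parameter $\vartheta$ by at least $\delta$ in absolute value, and that

$$\mathrm{TV}(\text{law of }\theta,\text{law of }\theta^+)+E\,\mathrm{TV}(P_\theta,P_{\theta^+})\le\tfrac12. \tag{D.1}$$

For any estimator $\check\vartheta$, put $\beta=EP_\theta\{|\check\vartheta-\vartheta(\theta)|<\delta/2\}$. Changing first the prior and then the sampling law gives

$$\beta\le\tfrac12+EP_\theta\{|\check\vartheta-\vartheta(\theta^+)|<\delta/2\}\le\tfrac12+1-\beta.$$

Hence $|\check\vartheta-\vartheta|\ge\delta/2$ with probability at least $1/4$.

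*Step 3: the maps.* Fix $i>N/2$ and $0<\delta\le1$. Since $\int\{(\sqrt\gamma)'\}^2=\pi^2/4$,

$$\int\big\{\sqrt{\gamma(x+a)}-\sqrt{\gamma(x)}\big\}^2dx\le\pi^2a^2/4. \tag{D.2}$$

The first map is

$$\lambda_{i1}^+=\lambda_{i1}+\delta,\qquad \omega_{ij}^+=\omega_{ji}^+=\omega_{ij}-\delta\lambda_{j1}\ \ (j\ne i),\qquad \omega_{ii}^+=\omega_{ii}-2\delta\lambda_{i1}-\delta^2.$$

It preserves $\Sigma$ and the revealed rows, so $P_{\theta^+}=P_\theta$. It changes both $\lambda_{i1}$ and $\phi_i^2$ by at least $\delta$.

By (D.2), the law of the loadings changes by at most $K\delta$ in total variation. Given the new loadings, the entries of $\Omega^+$ are independent shifts of the original entries. In standardized units, $N-1$ shifts are at most $3\delta/\sigma$, and one is at most $7\delta$. Squared Hellinger distance is subadditive over independent coordinates. Thus the left side of (D.1) is at most $K\sqrt N\delta/\sigma$, and (D.1) holds for $\delta$ equal to a small multiple of $\sigma/\sqrt N$.

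The second map adds $\delta$ to $\lambda_{i1}$ alone, and the third adds $\delta$ to $\omega_{ii}$ alone. Each changes the prior by at most $K\delta$. When $\Omega\ge I_N$, each changes the sampling law by a Kullback–Leibler divergence of at most $T\delta^2/2$. For the second map, this follows by conditioning on the factors. For the third, the divergence is $T\{a-\ln(1+a)\}/2$, with $a=\delta(\Sigma^{-1})_{ii}\le\delta$. By Pinsker's inequality and Step 1, (D.1) holds for large $N$ and $\delta$ equal to a small multiple of $T^{-1/2}$.

*Step 4: averaging.* Take $\delta$ to be a small multiple of $\max(T^{-1/2},\sigma N^{-1/2})$. For each $i>N/2$, every estimator of $\lambda_{i1}$ errs by at least $\delta/2$ with probability at least $1/4$. The fraction of these indices at which it errs by that much has expectation at least $1/4$. This fraction is therefore at least $1/8$ with probability at least $1/7$.

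On that event, the mean squared error over all $N$ rows is at least $\delta^2/64$. The same argument applies to the variances.

*Step 5: rotation.* Let a subscript $a$ denote the revealed rows. The smallest singular value of $\Lambda_a$ is at least $c\sqrt N$ w.p.a.1. Given $\check\Lambda$, let $\check H$ minimize $\|\check\Lambda_aH-\Lambda_a\|_F$. Step 4 applies to the estimator $\check\Lambda\check H$.

Suppose that $F=\check\Lambda H$ satisfies $\|F-\Lambda\|_F\le\varepsilon\sqrt N$, with $\varepsilon$ below a small constant. Then the smallest singular value of $F_a$ is of order $\sqrt N$, and $H$ is invertible. The minimizing property gives

$$\|F_a(H^{-1}\check H-I_r)\|_F\le2\varepsilon\sqrt N.$$

Hence $\|H^{-1}\check H-I_r\|_F\le K\varepsilon$ and $\|\check\Lambda\check H-\Lambda\|_F\le K\varepsilon\sqrt N$. On the event in Step 4, this forces $\varepsilon\ge c\delta$.

Remove the exceptional events of Steps 1 and 5, whose probabilities tend to zero. The remaining prior average of the error probability exceeds $1/8$ and is at most the supremum over $\mathcal C(\sigma)$. □

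**Proof of Proposition 1:** By Lemmas A.1 and A.2 and $M_{ff}\xrightarrow{p}1$, we may choose the sign so that $\|G_0-\Lambda\|=o_p(\sqrt N)$. BL's Theorem 1, applied conditionally on the loadings, gives $N^{-1}\sum_i(\hat\phi_i^2-1)^2=o_p(1)$. The vector $V$ in (A.5) therefore satisfies

$$\big\|V-\Lambda/\|\Lambda\|^2\big\|=o_p(N^{-1/2}),\qquad \|(\hat\Phi-I_N)V\|=o_p(N^{-1/2}).$$

Since $T/N^2\to\infty$, (A.3) gives $\|S-\Omega\|_F=O_p(N/\sqrt T)=o_p(1)$. Also $\|U\|=O_p(\sqrt{N/T})=o_p(N^{-1/2})$. Thus (A.5) becomes

$$G_0=a\Lambda+\frac{(\Omega-I_N)\Lambda}{\|\Lambda\|^2}+o_p(N^{-1/2})$$

for a scalar $a$, with the remainder measured in Euclidean norm.

The vector $2(\Omega-I_N)\Lambda$ is $\Lambda$ with the entries in each pair interchanged. By the law of large numbers, its cosine with $\Lambda$ converges to $(E\lambda_1)^2/E\lambda_1^2<1$. Hence the distance of $G_0$ from the span of $\Lambda$ is at least $cN^{-1/2}$ w.p.a.1.

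Both $G_0$ and $\Lambda$ have norm of order $\sqrt N$, so the sine of the angle between them is at least $c/N$. The claim follows. □
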